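# Optimality of the Hellinger embedding of Gaussian measures on Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well distances between Hilbert-valued features can separate Gaussian measures on an infinite-dimensional Hilbert space. We treat a class of equivalent Gaussian measures with its true divergences, and the set of all Gaussian measures with Minh's regularized divergences for a fixed regularization parameter. Suppose that a feature map does not expand the Hellinger distance infinitesimally. This holds, for example, if its squared distances are at most half the Kullback-Leibler divergence. We prove that every pair of measures has congruent copies, with the same divergences, whose feature distance exceeds their Hellinger distance by arbitrarily little. Among such maps, the Hellinger embedding therefore has the best worst-case separation at every level of the Kullback-Leibler divergence and of each Rényi divergence of order in $(0,1)$. We compute this separation exactly. The proof uses a de Finetti theorem for the infinite unitriangular group.

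## 1 Introduction

Minh [11] studied regularized Kullback-Leibler, Rényi, Bhattacharyya and Hellinger divergences between Gaussian measures on a Hilbert space. He proved that they converge to the true divergences for equivalent measures, and gave explicit formulas for the limits. One motivation is the use of covariance operators in pattern recognition, where kernel methods require distances between feature vectors in a Hilbert space.

The Hellinger distance is of this kind, but it is bounded by $\sqrt2$, so it compresses large divergences severely. We ask whether another feature map, equally stable under small perturbations, can separate the measures better. There are many candidates, such as the operator logarithm behind the Log-Hilbert-Schmidt distance [13]. In finite dimension, an improvement is possible.

The closest earlier results concern exact embeddings or invariant kernels. Sra [17, Theorem 3.10] showed that, for $\sigma>0$, the Bhattacharyya kernel $e^{-\sigma D_B}$ is positive definite on centered Gaussians of all dimensions exactly when $\sigma$ is an integer. In particular, $\sqrt{D_B}$ has no isometric Hilbert embedding; see [18] for recent related work. Feragen, Lauze and Hauberg [6] ruled out isometric embeddings of curved Riemannian metrics. Invariant kernels belong to the theory of spherical functions, for which see [2] in finite dimension and Olshanski [14] in infinite dimension. We assume neither isometry nor invariance, and solve the resulting extremal problem exactly.

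**Contributions.**

1. Among infinitesimally nonexpansive feature maps, we prove that the Hellinger embedding has the best worst-case separation on every congruence class of pairs. The same holds in weighted mean square for finite families. Means and covariances may both vary.
2. We compute the resulting optimal separation for the true and regularized Kullback-Leibler and Rényi divergences of [11].
3. Under a second moment condition, we represent the positive definite functions on the unitriangular affine group that are invariant under increasing relabelings of the coordinates.

Several ingredients are borrowed. Averaging an embedding over an amenable group goes back to Aharoni, Maurey and Mityagin [1] and to Gromov. Our use of Ramsey's theorem follows Brunel and Sucheston [3]. Moving the spectral measure of an abelian subgroup by conjugation is familiar from relative property (T) [4]. The reduction of low-rank representations to Schrödinger models is an idea of Howe [9]. We also use the quantum de Finetti theorem [10] and the quantum central limit argument of [5].

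**Organization.** Section 2 contains the definitions and Section 3 the main results. Section 4 reduces the main theorem to an inequality on a group, which is proved in Sections 5 and 6. Section 7 proves the corollaries.

**Notation.** Let $\mathcal H$ be a real separable Hilbert space of infinite dimension, with orthonormal basis $(e_k)$. Put $\mathcal H_q=\operatorname{span}(e_1,\dots,e_q)$, and write $E_{jk}$ for the matrix units. A kernel $K$ has *negative type* if $K(x,y)=\|\Phi(x)-\Phi(y)\|^2$ for a Hilbert-valued map $\Phi$. Such kernels are closed under convex combinations and pointwise limits, and $e^{-sK}$ is positive definite for $s>0$ [16].

## 2 Main definitions

### 2.1 True and regularized divergences in common coordinates

Let $\mathcal P$ be the set of pairs $(m,A)$, where $m\in\mathcal H$ and $A$ is a positive invertible operator with $A-I$ Hilbert-Schmidt. Let $\mathcal P_+$ be the subset on which $A-I$ is positive and trace class. Both sets are convex and contain $o=(0,I)$.

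* **True divergences.** Fix a non-degenerate measure $\mu_0=\mathcal N(m_0,C_0)$, and let $(e_k)$ be an eigenbasis of $C_0$. By the Feldman-Hájek theorem, the map $(m,A)\mapsto\mathcal N(m_0+C_0^{1/2}m,\,C_0^{1/2}AC_0^{1/2})$ identifies $\mathcal P$ with the Gaussian measures equivalent to $\mu_0$.
* **Regularized divergences.** Fix $\gamma>0$. The map $(m,A)\mapsto\mathcal N(\sqrt\gamma\,m,\gamma(A-I))$ identifies $\mathcal P_+$ with all Gaussian measures on $\mathcal H$.

Let $\nu=(m_1,A_1)$ and $\mu=(m_2,A_2)$. Write $e^{2t_k}$ for the eigenvalues of $A_2^{-1/2}A_1A_2^{-1/2}$, and $y_k$ for the coordinates of $A_2^{-1/2}(m_1-m_2)$ in a corresponding eigenbasis. By [11, Definitions 2 and 3, Theorems 2 and 3], the Rényi divergence of order $r$ is given in both settings by
$$
D_r(\nu\|\mu)=\sum_k\Big[f_r(t_k)+\frac{y_k^2}{2((1-r)e^{2t_k}+r)}\Big],\qquad
f_r(t)=\int_0^t\frac{e^{2s}-1}{(1-r)e^{2s}+r}\,ds. \tag{1}
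$$
Here $0\le r\le1$, $D_1=D_{\rm KL}$, and $D_r(\nu\|\mu)=D_{1-r}(\mu\|\nu)$. The Bhattacharyya and Hellinger distances are defined by
$$
D_B=\tfrac14D_{1/2},\qquad D_H^2=2(1-e^{-D_B}).
$$
The *Hellinger embedding* $\nu\mapsto\sqrt{d\nu/d\mu_0}\in L^2(\mu_0)$ is an isometry for $D_H$ on $\mathcal P$, and hence on its subset $\mathcal P_+$. From now on, $\mathcal X$ denotes either $\mathcal P$ or $\mathcal P_+$.

### 2.2 Feature maps and congruence

**Definition 1 (Nonexpansive feature maps).** A map $\Phi$ from $\mathcal X$ to a Hilbert space is *infinitesimally nonexpansive* if, for every $\mu\in\mathcal X$,
$$
\limsup_{D_H(\nu,\mu)\to0}\frac{\|\Phi(\nu)-\Phi(\mu)\|}{D_H(\nu,\mu)}\le1 .
$$

By (1), $D_r/D_H^2\to2$ as $D_H\to0$. It is therefore sufficient that $\|\Phi(\nu)-\Phi(\mu)\|^2\le\frac12D_r(\nu\|\mu)$ for one $r$ and all pairs.

Again by (1), a $C^1$ path $(m_s,A_s)$ has Hellinger speed
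$$
\Big(\tfrac14\|A^{-1/2}\dot m\|^2+\tfrac18\|A^{-1/2}\dot AA^{-1/2}\|_{\rm HS}^2\Big)^{1/2}.
$$
This is half its Fisher-Rao speed; see [12] for the geometry of the centered case. *Length* will mean the integral of the Hellinger speed. If $\Phi$ is as in Definition 1, the continuous function $s\mapsto\|\Phi(\nu_s)-\Phi(\nu_0)\|$ has upper Dini derivative at most the speed. So the feature distance between the ends of a path in $\mathcal X$ is at most the length of the path.

**Definition 2 (Congruence).** Let $\mathcal A_q$ be the group of affine maps $\tau=(T,v)$, where $v\in\mathcal H_q$ and $T\in{\rm GL}(\mathcal H_q)$ is extended by the identity on $\mathcal H_q^\perp$. The group $\mathcal A=\bigcup_q\mathcal A_q$ acts on $\mathcal P$ by
$$
\tau(m,A)=(Tm+v,\,TAT^*).
$$
Let $\mathcal A^+$ consist of the elements with $TT^*\ge I$.

The action preserves lengths and all the divergences above. Elements of $\mathcal A^+$ map $\mathcal X$ into itself.

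## 3 Main theorems

**Theorem 1 (Optimality of the Hellinger embedding).** Let $\Phi$ be infinitesimally nonexpansive on $\mathcal X$. For all $\nu_1,\dots,\nu_N\in\mathcal X$ and all weights $c_{jk}\ge0$,
$$
\inf_{\tau\in\mathcal A^+}\sum_{j,k}c_{jk}\|\Phi(\tau\nu_j)-\Phi(\tau\nu_k)\|^2\le\sum_{j,k}c_{jk}D_H^2(\nu_j,\nu_k). \tag{2}
$$
The Hellinger embedding attains equality for every family and all weights.

**Special case.** For every pair $\nu,\mu\in\mathcal X$,
$$
\inf_{\tau\in\mathcal A^+}\|\Phi(\tau\nu)-\Phi(\tau\mu)\|\le D_H(\nu,\mu). \tag{3}
$$

**Corollary 1 (Exact separation for the Kullback-Leibler and Rényi divergences).** Let $\frac12\le r\le1$ and $R>0$, and let $t>0$ solve $f_r(t)=R$. With the maximum taken over infinitesimally nonexpansive maps on $\mathcal X$,
$$
\max_\Phi\ \inf_{D_r(\nu\|\mu)\ge R}\|\Phi(\nu)-\Phi(\mu)\|^2=2\Big(1-\frac1{\sqrt{\cosh t}}\Big).
$$
Order $1-r$ has the same value. For the Kullback-Leibler divergence, the equation for $t$ is $e^{2t}-1-2t=2R$.

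**Corollary 2 (Invariant metrics and arbitrary kernels).**

1. $D_H$ is the pointwise largest $\mathcal A^+$-invariant distance on $\mathcal X$ induced by an infinitesimally nonexpansive feature map.
2. Let $\sigma>0$, and let $k$ be a real positive definite kernel on $\mathcal X$ with unit diagonal and $1-k\le\sigma D_B$. Then, for every pair,
$$
\sup_{\tau\in\mathcal A^+}k(\tau\nu,\tau\mu)\ge1-\sigma+\sigma e^{-D_B(\nu,\mu)}.
$$

For $0<\sigma<1$, the function $e^{-\sigma D_B}$ violates the last inequality. This recovers the first gap in Sra's set of admissible exponents. The bound also applies to all non-invariant kernels, and for $\sigma\le1$ it is attained by the kernel $1-\sigma+\sigma e^{-D_B}$.

**Remark.** Infinite dimension is essential. On $\mathbb R^q$, the map $(m,A)\mapsto(8q)^{-1/2}\log\det A$ is infinitesimally nonexpansive. It separates every congruent copy of the pair $(0,I),(0,sI)$ by $\sqrt{q/8}\,|\log s|$, so (3) fails for large $s$. Our proof uses compactness and gives no bound on the number of coordinates that $\tau$ must move.

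### 3.1 Example: experiments with less than one observation

Let $(Q_\nu)_{\nu\in\mathcal P}$ be probability measures on an arbitrary sample space. They need not be obtained by processing a draw from $\nu$. Suppose that, for every $\mu$,
$$
\limsup_{D_H(\nu,\mu)\to0}\frac{D_H^2(Q_\nu,Q_\mu)}{D_H^2(\nu,\mu)}\le\sigma,\qquad 0<\sigma\le1.
$$
This expresses that the experiment has at most $\sigma$ times the Fisher information of one draw. The Hellinger distance between arbitrary measures is Hilbertian, so (3) gives
$$
\inf_\tau D_H^2(Q_{\tau\nu},Q_{\tau\mu})\le\sigma D_H^2(\nu,\mu).
$$
Equality holds for the experiment that reveals a draw from $\nu$ with probability $\sigma$ and otherwise reveals nothing. Thus, for this information budget, random erasure has the best worst-case Hellinger separation on every congruence class.

## 4 Reduction to the unitriangular group

In this section we deduce Theorem 1 from Theorem 2 below.

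Identify $(T,v)$ with the matrix $\begin{pmatrix}T&v\\0&1\end{pmatrix}$, indexed by $\mathbb N\cup\{*\}$, where $*$ comes after all integers. Let $\mathcal U_q\subset\mathcal A_q$ be the subgroup of upper triangular matrices with unit diagonal, and put $\mathcal U=\bigcup_q\mathcal U_q$.

A strictly increasing map $\theta:\mathbb N\to\mathbb N$, with $\theta(*)=*$, acts on $\mathcal U$ and on $\mathcal Ao$ by relabeling coordinates. A function $\varphi$ on $\mathcal U$ is *spreadable* if $\varphi(\theta g)=\varphi(g)$ for all $\theta$ and $g$.

Fix $q$ and an even integer $n$. Set
$$
u_j=n^{-1/2}\sum_{l=1}^n(-1)^le_{(j-1)n+l},\qquad 1\le j\le q.
$$
Choose an orthogonal map $O_n$ of $\mathcal H_{qn}$ with $O_ne_j=u_j$. For $g\in\mathcal U_q$, the element $g^{[n]}=O_ngO_n^{-1}$ belongs to $\mathcal U_{qn}$. Limits involving $O_n$ are taken over even $n$.

**Assumption 1.** The function $\varphi$ on $\mathcal U$ is positive definite, spreadable, and continuous on each $\mathcal U_q$. It satisfies $\varphi(I)=1$ and
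$$
1-\operatorname{Re}\varphi(I+sE_{jk})\le\sigma s^2/8\qquad(s\in\mathbb R,\ j<k\le *).
$$

**Theorem 2 (Hellinger bound for spreadable functions).** Under Assumption 1, for every $g\in\mathcal U_q$,
$$
\lim_{n\to\infty}\big(1-\operatorname{Re}\varphi(g^{[n]})\big)\le\sigma\big(1-e^{-D_B(go,o)}\big).
$$

On $\mathcal Ao$, let $\ell$ be the infimum of the lengths of piecewise $C^1$ paths that join two points within some $\mathcal A_qo$. The metric $\ell$ is $\mathcal A$-invariant and dominates $D_H$.

**Lemma 1.** For $\nu\in\mathcal A_qo$, there are $g_n\in\mathcal U$ with $\ell(O_n\nu,g_no)\to0$.

*Proof.* Write $O_n\nu=(m',A')$, and work in $\mathcal H_{qn}$. The diagonal entries of $A'$ and of $(A')^{-1}$ are $1+O(1/n)$, uniformly. Factor $A'=T\Delta T^*$, with $T$ upper unitriangular and $\Delta$ positive diagonal. Then
$$
1/((A')^{-1})_{jj}\le\Delta_{jj}\le A'_{jj},
$$
so $\|\log\Delta\|_{\rm HS}=O(n^{-1/2})$. The path $(m',T\Delta^sT^*)$, $0\le s\le1$, has length $\|\log\Delta\|_{\rm HS}/\sqrt8$. Take $g_n=(T,m')$. ∎

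**Proposition 1.** Let $K\le\ell^2$ be a kernel of negative type on $\mathcal Ao$. For $\nu_1,\dots,\nu_N\in\mathcal Ao$ and $c_{jk}\ge0$,
$$
\inf_{\tau\in\mathcal A}\sum_{j,k} c_{jk}K(\tau\nu_j,\tau\nu_k)\le\sum_{j,k} c_{jk}D_H^2(\nu_j,\nu_k).
$$

*Proof.* As functions of the family, the square roots of both sides are $\mathcal A$-invariant. They are also $\ell$-Lipschitz, by Minkowski's inequality. By Lemma 1, we may therefore assume that $\nu_j=g_jo$ with $g_j\in\mathcal U_q$.

Let $\mathcal C$ be the pointwise closed convex hull of the kernels $K(\tau\cdot,\tau\cdot)$, $\tau\in\mathcal A$. It is compact and $\mathcal A$-invariant. Its elements have negative type and are at most $\ell^2$.

The group $\mathcal U$ is an increasing union of nilpotent groups, so it is amenable as a discrete group. By the fixed point property of amenable groups, the compact set $\mathcal C_0$ of $\mathcal U$-invariant kernels in $\mathcal C$ is nonempty.

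If $K'\in\mathcal C_0$ and $\theta$ is increasing, then $K'(\theta\cdot,\theta\cdot)\in\mathcal C_0$. Indeed, on each finite set $\theta$ agrees with a permutation in $\mathcal A$, and $\theta(g\nu)=\theta(g)\theta(\nu)$.

Fix $K'\in\mathcal C_0$, a finite set $F\subset\mathcal U_l$ and $\eta>0$. Color each increasing map $\theta:\{1,\dots,l\}\to\mathbb N$ by the vector
$$
\big(\lfloor K'((\theta g)o,o)/\eta\rfloor\big)_{g\in F}.
$$
There are finitely many colors, since $K'((\theta g)o,o)\le\ell(go,o)^2$. Ramsey's theorem gives an infinite homogeneous subset of $\mathbb N$. Relabeling by its enumeration gives an element of $\mathcal C_0$ that satisfies the spreadability identities on $F$ to within $\eta$. By compactness, there is $K'\in\mathcal C_0$ for which $\psi(g)=K'(go,o)$ is spreadable.

We have $\psi(g^{-1}g')=K'(g'o,go)$, so $\varphi=e^{-\sigma\psi/2}$ is positive definite. It is continuous because $K'\le\ell^2$. The path $s\mapsto(I+sE_{jk})o$ has speed $1/2$, so $\psi(I+sE_{jk})\le s^2/4$. Thus Assumption 1 holds. For $0<\sigma<1$, Theorem 2 gives
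$$
\limsup_n\psi(g^{[n]})\le-\frac2\sigma\log\Big(1-\frac\sigma2D_H^2(go,o)\Big).
$$
As $\sigma\to0$, the right side tends to $D_H^2(go,o)$.

Finally, $K'(O_n\cdot,O_n\cdot)\in\mathcal C$ and $O_ng_jo=g_j^{[n]}o$. The infimum in the proposition is therefore at most
$$
\sum_{j,k} c_{jk}K'(O_n\nu_j,O_n\nu_k)=\sum_{j,k} c_{jk}\,\psi\big((g_j^{-1}g_k)^{[n]}\big).
$$
Let $n\to\infty$. ∎

*Proof (of Theorem 1).* Let $P_q$ be the orthogonal projection onto $\mathcal H_q$. For $(m,A)\in\mathcal X$, the segment from $(m,A)$ to $(P_qm,\,I+P_q(A-I)P_q)$ lies in $\mathcal X$, and its length tends to zero. Each $\tau\in\mathcal A^+$ maps it to a path in $\mathcal X$ of the same length. It is thus enough to prove (2) for $\nu_j\in\mathcal X\cap\mathcal Ao$.

Let $\delta_l\in\mathcal A_l$ be multiplication by $l$ on $\mathcal H_l$. It maps any given compact path in $\mathcal A_qo$ into $\mathcal P_+$ once $l$ is large. Taking the limit along a free ultrafilter, define
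$$
K(\nu,\mu)=\lim_l\|\Phi(\delta_l\nu)-\Phi(\delta_l\mu)\|^2,\qquad \nu,\mu\in\mathcal Ao.
$$
This kernel has negative type and is at most $\ell^2$. For each $\tau\in\mathcal A$, we have $\delta_l\tau\in\mathcal A^+$ for large $l$. Hence the left side of (2) is at most $\sum c_{jk}K(\tau\nu_j,\tau\nu_k)$. Now apply Proposition 1. ∎

## 5 The structure of spreadable positive definite functions

On $L^2(\mathbb R^d)$, let $x$ be the position operator and put $p=i\nabla$. Then $e^{i\beta\cdot p}f(x)=f(x-\beta)$, and
$$
e^{i\alpha\cdot x}e^{i\beta\cdot p}=e^{i\alpha\cdot\beta}e^{i\beta\cdot p}e^{i\alpha\cdot x}. \tag{4}
$$
A *state* is a positive operator of trace one. A state $\rho$ on $L^2(\mathbb R^d)$ is determined by its characteristic function $\chi_\rho(\alpha,\beta)=\operatorname{tr}[\rho\, e^{i(\alpha\cdot x+\beta\cdot p)}]$. We use two classical theorems.

* **Stone-von Neumann** [7]. Two strongly continuous unitary representations of $\mathbb R^d$ that satisfy (4) are jointly unitarily equivalent to a multiple of the pair above.
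* **Hudson-Moody** [10]. Let $\mathfrak h$ be a separable Hilbert space. Let $\omega_q$ be permutation-invariant states on $\mathfrak h^{\otimes q}$ that are consistent under partial traces. Then there is one probability measure $P$ on the states of $\mathfrak h$ with $\omega_q=\int\rho^{\otimes q}\,dP(\rho)$ for all $q$.

For $\lambda\in\mathbb R^d$, let $g=(T,v)\in\mathcal U_q$ act on $\mathbb R^{q\times d}$ by $g\cdot x=Tx+v\lambda^{\mathsf T}$. This action preserves Lebesgue measure. Define a unitary representation on $L^2(\mathbb R^{q\times d})=L^2(\mathbb R^d)^{\otimes q}$ by $\pi_\lambda(g)f(x)=f(g^{-1}\cdot x)$. If $x_j,p_j$ act on the $j$th factor, then
$$
\pi_\lambda(I+sE_{jk})=e^{is\,p_j\cdot x_k}\qquad(j<k\le *),\qquad\text{where }x_*=\lambda. \tag{5}
$$
For $d=0$, the representation is trivial.

**Theorem 3 (A de Finetti theorem for the unitriangular group).** Under Assumption 1, there is a probability measure $P$ on triples $(d,\lambda,\rho)$, with $d\ge0$ a finite integer, $\lambda\in\mathbb R^d$ and $\rho$ a state on $L^2(\mathbb R^d)$, such that
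$$
\varphi(g)=\int\operatorname{tr}[\rho^{\otimes q}\pi_\lambda(g)]\,dP\qquad\text{for all }q\text{ and all }g\in\mathcal U_q.
$$

We first enlarge the index set. Take three consecutive copies $L<M<J$ of $\mathbb N$, followed by $*$, and put $J'=J\cup\{*\}$. By spreadability, $\varphi$ extends consistently to the unitriangular matrices on this ordered set that have finitely many nonzero off-diagonal entries. Let $G$ be the subgroup with no such entries in $L\times L$ or $J'\times J'$.

Let $(\pi,\xi)$ be the cyclic unitary representation of $G$ with $\varphi(g)=\langle\pi(g)\xi,\xi\rangle$. Write $\pi(I+sE_{jk})=e^{is\Lambda_{jk}}$.

Consider a block $S\times S'$ of allowed entries, with $S<S'$. It defines an abelian subgroup, so its generators have a joint spectral measure. Evaluating this measure at $\xi$ makes $\Lambda_{SS'}$ a random matrix. For finite blocks, its law depends only on the size and on whether the column $*$ is present. Assumption 1 and Fatou's lemma give
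$$
\mathbb E\Lambda_{jk}^2=\|\Lambda_{jk}\xi\|^2\le\sigma/4. \tag{6}
$$
The block $L\times J'$ is central in $G$. Put $Z=\Lambda_{LJ'}$.

**Lemma 2.** Every block without the column $*$ satisfies $\mathbb E\operatorname{rank}\Lambda_{SS'}\le\sigma$.

*Proof.* Fix $l$ rows in $L$. Let $y_j\in\mathbb R^l$, $j\in M$, be the corresponding columns of $\Lambda$. They form an infinite spreadable sequence, which is exchangeable by Ryll-Nardzewski's theorem [15].

Let $n>l+1$ and $k=n+1$, and let $Y=(y_1,\dots,y_k)$. For $\eta>0$, put
$$
h=Y^{\mathsf T}(YY^{\mathsf T}+\eta I)^{-1}Y .
$$
Then $0\le h\le I$, $\operatorname{tr}h\le l$, and $\sum_jh_{jk}^2\le h_{kk}$.

For $j\le n$, the conjugation $B\mapsto e^{-is\Lambda_{jk}}Be^{is\Lambda_{jk}}$ replaces $y_j$ by $y_j+sy_k$ and fixes the other columns. The derivative of $h_{jk}$ along this flow is the bounded function $h_{kk}-h_{jk}^2-h_{jj}h_{kk}$. Differentiate $\langle h_{jk}e^{is\Lambda_{jk}}\xi,e^{is\Lambda_{jk}}\xi\rangle$ at $s=0$ and use (6). This gives
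$$
\mathbb E\big[h_{kk}-h_{jk}^2-h_{jj}h_{kk}\big]\le2\|\Lambda_{jk}\xi\|\,\|h_{jk}\xi\|\le\big(\sigma\,\mathbb Eh_{jk}^2\big)^{1/2}.
$$
Summing over $j\le n$ and applying Cauchy-Schwarz, we obtain
$$
(n-l-1)\,\mathbb Eh_{kk}\le(n\sigma\,\mathbb Eh_{kk})^{1/2}.
$$
By exchangeability, $\mathbb E\operatorname{tr}h=(n+1)\mathbb Eh_{kk}$. Letting $\eta\to0$ yields
$$
\mathbb E\operatorname{rank}Y\le\frac{\sigma\,n(n+1)}{(n-l-1)^2}.
$$
The left side increases with $n$, and the right side tends to $\sigma$. This proves the lemma for finite blocks. Infinite blocks follow by monotone convergence. ∎

**Lemma 3.** Split the index set into an initial segment $S$ and its complement $S'$, with $L\subset S$ and $J'\subset S'$. Then the spectral projection of the event $\{\operatorname{rank}\Lambda_{SS'}=\operatorname{rank}Z<\infty\}$ is the identity.

*Proof.* Both ranks are almost surely finite by Lemma 2, since the column $*$ adds at most one. Exhausting the two matrices by finite submatrices shows that the ranks have the same law. As $Z$ is a submatrix of $\Lambda_{SS'}$, they are almost surely equal. So the projection fixes $\xi$.

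The subgroup of the block $S\times S'$ is normal in $G$. Conjugation acts on $\Lambda_{SS'}$ by finitely many invertible row and column operations, and it fixes $Z$. Hence the projection commutes with $\pi(G)$. Since $\xi$ is cyclic, the projection is the identity. ∎

*Proof (of Theorem 3).* Partition the finite-rank values of $Z$ into countably many Borel sets $\Omega$ with the following properties. On $\Omega$, the rank is a constant $d$, a fixed $d\times d$ submatrix $Z_0=Z_{L_0J_0}$ is invertible, and the column $Z_{L_0*}$ is either always zero or never zero.

Choose an invertible matrix $Q=Q(Z)$, Borel in $Z$, such that $QZ_{L_0*}$ is a constant vector $\lambda$ on $\Omega$. On the invariant subspace given by the range of $1_\Omega(Z)$, define
$$
x_k=Q\Lambda_{L_0k},\qquad p_j^{\mathsf T}=\Lambda_{jJ_0}Z_0^{-1}Q^{-1}\qquad(j,k\in M),\qquad x_*=\lambda.
$$

If a matrix $\Lambda$ of rank $d$ has the invertible $d\times d$ submatrix $Z_0$, its $(j,k)$ entry is $\Lambda_{jJ_0}Z_0^{-1}\Lambda_{L_0k}$. Apply Lemma 3 with the split placed just after $j$. We obtain the operator identities
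$$
\Lambda_{jk}=p_j\cdot x_k\qquad(j\in M,\ k\in M\cup\{*\},\ j<k). \tag{7}
$$
For $d=0$, they say that $\Lambda_{jk}=0$.

For $a\in L$, $j\in M$ and $b\in J'$, matrix multiplication gives
$$
(I+sE_{aj})(I+tE_{jb})=(I+stE_{ab})(I+tE_{jb})(I+sE_{aj}).
$$
Thus $e^{i\alpha\cdot\Lambda_{L_0j}}$ and $e^{i\Lambda_{jJ_0}\beta}$ commute up to the factor $e^{i\alpha^{\mathsf T}Z_0\beta}$. Since $Z$ is central, approximation by simple functions extends this relation to vectors $\alpha,\beta$ that are Borel functions of $Z$. It follows that each pair $(x_j,p_j)$ satisfies (4). Pairs with different indices commute.

Apply the Stone-von Neumann theorem to the first $q$ pairs. By (5) and (7), the copy of $\mathcal U_q$ indexed by $M\cup\{*\}$ acts as a multiple of $\pi_\lambda$. When $\xi_\Omega=1_\Omega(Z)\xi$ is nonzero, its normalization therefore defines consistent states $\omega_q^\Omega$, and
$$
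\varphi(g)=\sum_\Omega\|\xi_\Omega\|^2\operatorname{tr}[\omega_q^\Omega\pi_\lambda(g)]. \tag{8}
$$

These states are spreadable. An increasing map $\theta$ of $M$, extended by the identity, induces an isometry $V$ with $V\xi=\xi$ and $V\pi(g)=\pi(\theta g)V$. It commutes with functions of $Z$, fixes $\xi_\Omega$, and intertwines $(x_j,p_j)$ with $(x_{\theta j},p_{\theta j})$.

It remains to show permutation invariance. Write $\omega$ for expectation in these states. For a bounded self-adjoint operator $B$ on $L^2(\mathbb R^d)$ and a set $F$ of $n$ indices, let $B_F$ be the average of the copies $B^{(j)}$, $j\in F$. The value $\omega(B^{(j)}B^{(k)})$ is the same for all $j\ne k$. So, for disjoint $F,F'$ of size $n$,
$$
\omega\big((B_F-B_{F'})^2\big)\le4\|B\|^2/n.
$$
Take sets $F_1<\dots<F_q<F'_1<\dots<F'_q$ of size $n$. Spreadability gives
$$
\omega(B_1\otimes\dots\otimes B_q)=\omega\Big(\prod_j(B_j)_{F_j}\Big).
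$$
Replace the $F_j$, one at a time, by the $F'_j$ in any prescribed order. All factors commute, so Cauchy-Schwarz bounds the total change by $O(n^{-1/2})$. Letting $n\to\infty$ proves permutation invariance.

The Hudson-Moody theorem, applied to each term of (8), completes the proof. ∎

## 6 The Gaussian limit and the sharp constant

We need two more standard facts [5; 8, Chapter 5].

**Gaussian states.** Suppose that $x$ and $p$ have finite second moments in a state $\rho$. Then the variance of $\alpha\cdot x+\beta\cdot p$ is a quadratic form in $\zeta=(\alpha,\beta)$. Its matrix $\Gamma$ is positive definite and satisfies the uncertainty relation
$$
\begin{pmatrix}\Gamma_{xx}&\Gamma_{xp}+\frac i2I\\ \Gamma_{px}-\frac i2I&\Gamma_{pp}\end{pmatrix}\ge0. \tag{9}
$$
For every such $\Gamma$, there is a state $\rho_\Gamma$ with characteristic function $e^{-\zeta^{\mathsf T}\Gamma\zeta/2}$. Let $n_\Gamma$ be the density of $\mathcal N(0,\Gamma)$. By Fourier inversion, the integral kernel of $\rho_\Gamma$ satisfies
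$$
\rho_\Gamma(z-w/2,\,z+w/2)=\int e^{iw\cdot p}\,n_\Gamma(z,p)\,dp. \tag{10}
$$

**Continuity theorem.** If $\rho_n$ and $\rho$ are states and $\chi_{\rho_n}\to\chi_\rho$ pointwise, then $\operatorname{tr}[\rho_nB]\to\operatorname{tr}[\rho B]$ for every bounded $B$. Indeed, dominated convergence proves this for operators with Schwartz kernels, and hence for compact operators. It extends to bounded operators because all the states have trace one.

**Proposition 2.** Let $g=(T,v)\in\mathcal U_q$. Write $D_B(go,o)=b_0+b_1$, where $b_0$ is its value for $v=0$. Put
$$
\kappa_1=b_1e^{-b_0-b_1},\qquad\kappa_0=1-e^{-b_0-b_1}-\kappa_1.
$$
Then $\kappa_0,\kappa_1\ge0$. For every $\lambda\in\mathbb R^d$ and every $\Gamma$ satisfying (9),
$$
1-\operatorname{Re}\operatorname{tr}[\rho_\Gamma^{\otimes q}\pi_\lambda(g)]\le4\kappa_0\operatorname{tr}(\Gamma_{xx}\Gamma_{pp})+4\kappa_1\lambda^{\mathsf T}\Gamma_{pp}\lambda.
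$$

*Proof.* The trace on the left is $\int\rho_\Gamma^{\otimes q}(y,g\cdot y)\,dy$. Substitute $z=(y+g\cdot y)/2$, which has Jacobian one. Then
$$
w:=g\cdot y-y=Xz+(I-X/2)v\lambda^{\mathsf T},\qquad X=2(T-I)(T+I)^{-1}.
$$
The matrix $X$ is strictly upper triangular, so the row $w_j$ depends only on the rows $z_k$ with $k>j$. By (10),
$$
\operatorname{tr}[\rho_\Gamma^{\otimes q}\pi_\lambda(g)]=\mathbb E\exp\Big(i\sum_jp_j\cdot w_j\Big), \tag{11}
$$
where the $(z_j,p_j)$ are now independent ordinary random vectors with law $\mathcal N(0,\Gamma)$.

An invertible change $(z_j,\lambda,p_j)\mapsto(Qz_j,Q\lambda,Q^{-\mathsf T}p_j)$ preserves (9), the right side of (11) and the claimed bound. We may thus assume that
$$
\Gamma_{xx}=I,\qquad\Gamma_{pp}=\operatorname{diag}(\sigma_1,\dots,\sigma_d)/4.
$$
Taking the Schur complement in (9), and then its real part, gives $\Gamma_{pp}-\Gamma_{px}\Gamma_{xp}\ge I/4$. Hence we can write $p_j=\tilde p_j+\varepsilon_j/2$, where $\varepsilon_j$ is standard Gaussian and independent of $(z_j,\tilde p_j)$. The covariance of $\tilde p_j$ is $\operatorname{diag}(\sigma_a-1)/4$.

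Define
$$
Y_j=\sum_{k\ge j}\tilde p_k\cdot w_k,\qquad W_j=\exp\Big(-\tfrac18\sum_{k\ge j}|w_k|^2\Big),\qquad H_a=1-\mathbb E\exp\Big(-\tfrac18\sum_jw_{ja}^2\Big).
$$
Integrating out the $\varepsilon_j$ turns (11) into $\mathbb E[W_1e^{iY_1}]$. Therefore
$$
1-\operatorname{Re}\mathbb E[W_1e^{iY_1}]=\mathbb E[1-W_1]+\mathbb E[W_1(1-\cos Y_1)]\le\sum_aH_a+\tfrac12\mathbb E[W_1Y_1^2]. \tag{12}
$$

The vector $\tilde p_j$ is centered and independent of $(W_j,w_j,Y_{j+1})$. Since $W_j\le W_{j+1}$,
$$
\mathbb E[W_jY_j^2]\le\mathbb E[W_{j+1}Y_{j+1}^2]+\sum_a\frac{\sigma_a-1}4\,\mathbb E[W_jw_{ja}^2].
$$
The inequality $se^{-s}\le1-e^{-s}$ and telescoping give
$$
\sum_jW_j\frac{w_{ja}^2}8\le\sum_j\frac{w_{ja}^2}8\exp\Big(-\tfrac18\sum_{k\ge j}w_{ka}^2\Big)\le1-\exp\Big(-\tfrac18\sum_jw_{ja}^2\Big).
$$
Thus $\frac12\mathbb E[W_1Y_1^2]\le\sum_a(\sigma_a-1)H_a$, and (12) is at most $\sum_a\sigma_aH_a$.

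To identify $H_a$, let $\phi$ be the standard Gaussian density on $\mathbb R^q$. It satisfies
$$
\sqrt{\phi(z-w/2)\,\phi(z+w/2)}=\phi(z)e^{-|w|^2/8}.
$$
Undoing the substitution in column $a$ gives
$$
1-H_a=\int\sqrt{\phi(y)\,\phi(Ty+\lambda_av)}\,dy=e^{-b_0-\lambda_a^2b_1}.
$$
The function $s\mapsto1-e^{-b_0-sb_1}$ is concave and nonnegative on $[0,\infty)$. Its tangent at $s=1$ is $\kappa_0+\kappa_1s$. Hence $\kappa_0\ge0$ and $H_a\le\kappa_0+\kappa_1\lambda_a^2$. Multiply by $\sigma_a$ and sum over $a$. ∎

*Proof (of Theorem 2).* Let $P$ be given by Theorem 3. By (5) and (6),
$$
\int\mathbb E_{\rho\otimes\rho}(p_1\cdot x_2)^2\,dP\le\frac\sigma4,\qquad\int\mathbb E_\rho(p\cdot\lambda)^2\,dP\le\frac\sigma4.
$$
In the state $\rho\otimes\rho$, the vectors $p_1$ and $x_2$ are independent and have Lebesgue densities. If $\mathbb E(p_1\cdot x_2)^2<\infty$, Fubini's theorem shows that $\mathbb E(p_1\cdot x)^2<\infty$ for a set of vectors $x$ that spans $\mathbb R^d$. So $p$ has finite second moments, and by symmetry so does $x$.

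The covariance $\Gamma$ of $\rho$ therefore exists for $P$-almost every triple. Covariances are dominated by second moment matrices, so
$$
4\int\operatorname{tr}(\Gamma_{xx}\Gamma_{pp})\,dP\le\sigma,\qquad4\int\lambda^{\mathsf T}\Gamma_{pp}\lambda\,dP\le\sigma. \tag{13}
$$

The change of variables $x\mapsto O_n^{\mathsf T}x$ turns $\pi_\lambda(g^{[n]})$ into $\pi_\lambda(g)\otimes I$. Each $u_j$ has $n/2$ entries of each sign. So the state induced by $\rho^{\otimes qn}$ on the first $q$ new rows has characteristic function
$$
\prod_{j=1}^q|\chi_\rho(\zeta_j/\sqrt n)|^n\longrightarrow\prod_{j=1}^qe^{-\zeta_j^{\mathsf T}\Gamma\zeta_j/2}.
$$
The limit holds because $s\mapsto\chi_\rho(s\zeta)$ is an ordinary characteristic function with variance $\zeta^{\mathsf T}\Gamma\zeta$.

The continuity theorem and dominated convergence now give
$$
\varphi(g^{[n]})\longrightarrow\int\operatorname{tr}[\rho_\Gamma^{\otimes q}\pi_\lambda(g)]\,dP.
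$$
By Proposition 2 and (13), the limit of $1-\operatorname{Re}\varphi(g^{[n]})$ is at most $\sigma(\kappa_0+\kappa_1)=\sigma(1-e^{-D_B(go,o)})$. ∎

## 7 Miscellaneous technical results

Put $b(t)=\frac12\log\cosh t$.

**Lemma 4.** For $\frac12\le r\le1$, define the increasing function $h_r$ by $h_r(b(t))=f_r(t)$, $t\ge0$. Then $D_r\le h_r(D_B)$ on $\mathcal P\times\mathcal P$.

*Proof.* The function
$$
a(t)=\frac{2(e^{2t}+1)}{(1-r)e^{2t}+r}
$$
is positive and nondecreasing, and $f_r'=ab'$. Hence $f_r(t)\le f_r(|t|)$, and $h_r'(b(t))=a(t)$ for $t\ge0$. In particular, $h_r$ is convex with $h_r(0)=0$, so it is superadditive.

Put $s_k=y_k^2/(4(e^{2t_k}+1))$. By (1), $D_B=\sum_k(b(t_k)+s_k)$. The $k$th term of $D_r$ satisfies
$$
f_r(t_k)+a(t_k)s_k\le h_r(b(t_k))+h_r'(b(t_k))\,s_k\le h_r(b(t_k)+s_k).
$$
Sum over $k$ and use superadditivity. ∎

*Proof (of Corollary 1).* By Lemma 4, $D_r\ge R$ implies $D_B\ge b(t)$. So the Hellinger embedding achieves at least the stated value. The points $\nu=(0,\,I+(e^{2t}-1)E_{11})$ and $\mu=o$ lie in $\mathcal P_+$, and they have $D_r=R$ and $D_B=b(t)$. Applying (3) to them shows that no map achieves more. The claim for order $1-r$ follows by exchanging the arguments. ∎

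*Proof (of Corollary 2).* The first statement is immediate from (3). For the second, choose $\Phi$ with $\|\Phi(\nu)-\Phi(\mu)\|^2=2(1-k(\nu,\mu))/\sigma$. This is at most $2D_B=\frac12D_{1/2}$, so $\Phi$ is infinitesimally nonexpansive and (3) applies. ∎
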